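# A SHORT PROOF OF THE SUBGAUSSIAN EMBEDDING THEOREM

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We give a short proof of the theorem of Mendelson and Tomczak-Jaegermann on embedding a subset of the sphere into a normed space of finite cotype by a matrix with i.i.d. symmetric, isotropic, subgaussian rows. Concentration of the norm is replaced by one conditioning argument, and the logarithm of the dimension disappears from the hypothesis. The lower constant in the published statement is too large when the subgaussian constant is very large relative to the cotype parameters. We show this by an example and obtain the optimal order in that range. Outside it we obtain the published constants, up to absolute factors.

## 1. Introduction

Throughout, $T$ is a nonempty subset of the Euclidean sphere $S^{n-1}$, and $E=(\mathbb R^k,\|\ \|_E)$ is a normed space with $\|x\|_E\le |x|$ for all $x$, where $|\cdot|$ is the Euclidean norm. With $(g_i)$ independent standard Gaussian variables and $(e_i)$ the coordinate vectors, put

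$$\ell_*(T)=\mathbb E\sup_{t\in T}\Big|\sum_{i=1}^n g_it_i\Big|,\qquad \ell(E)=\mathbb E\Big\|\sum_{i=1}^k g_ie_i\Big\|_E .$$

The model for the results below is a theorem of Gordon [G], in the form given by Schechtman [S].

THEOREM 1.1: *If $\varepsilon>0$ and $\ell_*(T)\le c\,\varepsilon\,\ell(E)$, with $c$ a suitable absolute constant, then with positive probability a $k\times n$ standard Gaussian matrix $\Gamma$ satisfies $(1-\varepsilon)\ell(E)\le\|\Gamma t\|_E\le(1+\varepsilon)\ell(E)$ for all $t\in T$.*

Mendelson and Tomczak-Jaegermann [MT] found an isomorphic version for subgaussian matrices, and our purpose is to prove it more simply.

For a random variable $Y$ and a random vector $X$, write

$$\|Y\|_{\psi_2}=\inf\{a>0:\mathbb E\exp(Y^2/a^2)\le2\},\qquad \|X\|_{\psi_2}=\sup_{|t|=1}\|\langle X,t\rangle\|_{\psi_2}.$$

We call $\Gamma:\mathbb R^n\to\mathbb R^k$ **subgaussian with constant $L$** if its rows $X_1,\dots,X_k$ are independent copies of a symmetric vector $X$ with $\mathbb E\langle X,t\rangle^2=|t|^2$ for all $t$ and $\|X\|_{\psi_2}\le L$. The space $E$ has **cotype** $q\in[2,\infty)$ with constant $\beta_q$ if

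$$\Big(\sum_j\|z_j\|_E^q\Big)^{1/q}\le\beta_q\,\mathbb E\Big\|\sum_j\varepsilon_jz_j\Big\|_E$$

for every finite family $(z_j)$ in $E$, where the $\varepsilon_j$ are independent uniform signs. These definitions force $L\ge1$ and $\beta_q\ge1$.

For such $\Gamma$ and $E$, with $k\ge2$, Theorem 1.2 of [MT] asserts that the condition

$$\ell_*(T)\le\frac{c\,\ell(E)}{L^2\beta_q^2\sqrt q\,\sqrt{\log k}}\tag{1.1}$$

implies, with probability close to 1,

$$\frac{c'\,\ell(E)}{L\beta_q\sqrt q}\le\|\Gamma t\|_E\le CL\,\ell(E)\qquad\text{for all }t\in T.\tag{1.2}$$

It also asserts that $\sqrt{\log k}$ may be deleted from (1.1) when $\Gamma$ is a Bernoulli matrix, that is, a matrix of independent uniform signs.

One constant here needs a correction. Example 3.4 shows that for $L\ge2$ the coefficient of $\ell(E)$ in the lower bound cannot exceed $1/(L\sqrt{\log L})$. So (1.2) is false as printed when $\log L$ is much larger than $q\beta_q^2$. We prove the theorem with the smaller of these two coefficients, up to an absolute factor, and under a weaker hypothesis.

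THEOREM 1.2: *There are absolute constants $c_1,\dots,c_4>0$ with the following property. Let $\Gamma$ be subgaussian with constant $L$, let $E$ have cotype $q$ with constant $\beta_q$, and put $K=\beta_q\sqrt q+\sqrt{\log L}$. If*

$$\ell_*(T)\le\frac{c_3\,\ell(E)}{L^2K},\tag{1.3}$$

*then, with probability at least $1-4\exp\big(-c_4\,\ell(E)^2/(L^4K^2)\big)$,*

$$\frac{c_1\,\ell(E)}{LK}\le\|\Gamma t\|_E\le c_2L\,\ell(E)\qquad\text{for all }t\in T.\tag{1.4}$$

*This probability is at least $0.99$, and decreasing $c_3$ alone raises it above any prescribed number less than 1.*

COROLLARY 1.3: *Let $\Gamma$ and $E$ be as in Theorem 1.2. For suitable absolute constants $c,c',C$, the following conclusions hold with probability at least $0.99$ (or any prescribed number less than 1, after decreasing $c$).*

(i) *If $k\ge2$ and (1.1) holds, then (1.4) holds. If also $\log L\le q\beta_q^2$, then (1.2) holds.*

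(ii) *If $\Gamma$ is a Bernoulli matrix and (1.1) holds with $\sqrt{\log k}$ deleted, then (1.2) holds.*

The proof in [MT] shows that each $\|\Gamma t\|_E$ concentrates around its mean. This takes Talagrand's convex distance inequality, his $\psi_1$ inequality for sums, and a maximal inequality in Orlicz spaces. The means are then compared with $\ell(E)$ in both directions. Sudakov's inequality controls a union bound over a fine net, and the majorizing measure theorem controls the approximation error.

We keep only the majorizing measure theorem and an elementary cotype estimate, which is proved below. The new step is to round the coordinates of $\Gamma s$ at random to a vector $\eta\in\{-1,0,1\}^k$. Given $\eta$, the matrix $\Gamma$ is a rank one matrix plus centered subgaussian noise, so a functional norming $\eta$ bounds $\|\Gamma t\|_E$ from below on a whole cap around $s$. A fraction of the coordinates of $\eta$ are fresh random signs. This makes the average of $\|\eta\|_E$ over the rounding large for *every* $\Gamma$, and there is nothing left to concentrate.

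Random rounding, or dithering, comes from one-bit compressed sensing. There one uses that a quantization of $\langle X,s\rangle$, multiplied by $X$, has mean nearly parallel to $s$. See [PV] for Gaussian vectors and [DM, TR] for subgaussian ones; estimate (3.3) below is a calculation of that kind. Our upper bound is the usual Chevet-type argument, as in [MT, Lemma 3.3], and the cotype estimate adapts the argument of Maurey and Pisier [MaPi].

Bounds without a logarithm were known for special targets, such as Euclidean spaces [KM, LMPV] and, for i.i.d. entries, $\ell_p^k$ [WS]. Euclidean spaces are embedded into arbitrary normed spaces in [M] using a product of two random matrices. We know of no earlier proof of the theorem of [MT] in its generality other than the original one.

We write $B_2^d$ for the Euclidean unit ball and $B_{E^*}$ for the unit ball of the dual of $E$, and use the notation $\ell_*$ for any bounded set. Thus $B_{E^*}\subset B_2^k$ and $\ell_*(B_{E^*})=\ell(E)$. The letters $c,C$ stand for positive absolute constants, not necessarily the same at each occurrence.

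## 2. Preliminaries - Subgaussian vectors and cotype

By Jensen's inequality, conditional expectation does not increase the $\psi_2$ norm. In particular, centering at most doubles it. If $Y_1,\dots,Y_k$ are independent centered random vectors and $a\in\mathbb R^k$, then multiplying moment generating functions gives the standard bound [V, Proposition 2.6.1]

$$\Big\|\sum_{i=1}^k a_iY_i\Big\|_{\psi_2}\le C|a|\max_i\|Y_i\|_{\psi_2}.\tag{2.1}$$

The one substantial result we quote is Talagrand's comparison theorem [Ta], which combines generic chaining with the majorizing measure theorem; see [V, Theorems 8.5.5 and 8.6.1].

THEOREM 2.1: *Let $V\subset\mathbb R^d$ be bounded, and let $(Y_v)_{v\in V}$ be a centered process with continuous paths and $\|Y_v-Y_{v'}\|_{\psi_2}\le A|v-v'|$. For every $u\ge0$, with probability at least $1-2e^{-u^2}$,*

$$\sup_{v,v'\in V}|Y_v-Y_{v'}|\le CA\big(\ell_*(V)+u\operatorname{diam}V\big).$$

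COROLLARY 2.2: *Let $S\subset B_2^d$, and let $(Z_s)_{s\in S}$ be centered random vectors in $\mathbb R^n$, continuous in $s$, with $\|Z_s\|_{\psi_2}\le A$ and $\|Z_s-Z_{s'}\|_{\psi_2}\le A|s-s'|$. For every $u\ge0$, with probability at least $1-2e^{-u^2}$,*

$$\sup_{s\in S,\ t\in T}|\langle Z_s,t\rangle|\le CA\big(\ell_*(S)+\ell_*(T)+u\big).$$

*Proof.* Apply Theorem 2.1 to $Y_{s,t}=\langle Z_s,t\rangle$ on $V=S\times(T\cup\{0\})$. The increments have $\psi_2$ norm at most $A(|s-s'|+|t-t'|)$. Moreover $Y_{s,0}=0$, $\operatorname{diam}V\le3$ and $\ell_*(V)\le\ell_*(S)+\ell_*(T)$. ∎

From now on the $\varepsilon_i$ are uniform signs and the $\tau_i$ are uniform on $(0,1]$, all independent of each other and of $\Gamma$. For $0<p\le1$ set

$$h(p)=\mathbb E\Big\|\sum_{i:\ \tau_i\le p}\varepsilon_ie_i\Big\|_E .$$

If $Y$ is a symmetric random vector and $x$ is fixed, the identity $2Y=(x+Y)-(x-Y)$ gives

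$$\mathbb E\|x+Y\|_E\ge\mathbb E\|Y\|_E.\tag{2.2}$$

Applied conditionally, this shows that $h$ is nondecreasing. Cotype enters only through the next lemma.

LEMMA 2.3: *If $E$ has cotype $q$ with constant $\beta_q$, then $\ell(E)\le2(\delta^{-1}+\beta_q\sqrt q)\,h(\delta)$ for all $0<\delta\le1$.*

*Proof.* Let $N$ be a positive integer with $Np\le1$. For $1\le j\le N$, let $z_j$ be the sum of the $\varepsilon_ie_i$ with $(j-1)p<\tau_i\le jp$. Then $\mathbb E\|z_j\|_E=h(p)$, and $\mathbb E\|\sum_j\pm z_j\|_E=h(Np)$ for every choice of signs. The triangle inequality gives $h(Np)\le Nh(p)$. Cotype and Jensen's inequality give $N^{1/q}h(p)\le\beta_qh(Np)$.

Use the first bound at $p/N$ with $N=\lceil p/\delta\rceil$, and the second with $N=\lfloor\delta/p\rfloor$. Since $h$ is nondecreasing,

$$h(p)\le\frac{2p}{\delta}\,h(\delta)\quad(p\ge\delta),\qquad h(p)\le\beta_q\Big(\frac{2p}{\delta}\Big)^{1/q}h(\delta)\quad(p\le\delta).\tag{2.3}$$

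Put $p(v)=\mathbb P(|g_1|>v)$ and choose $v_0\ge0$ with $p(v_0)=\delta$. A shift in the Gaussian integral shows that $p(v_0+v)\le\delta e^{-v^2/2}$ for $v\ge0$. Write $g_i=\int_0^\infty\operatorname{sign}(g_i)1_{\{|g_i|>v\}}\,dv$ and split the integral at $v_0$ to get

$$\ell(E)\le\int_0^\infty h(p(v))\,dv\le h(\delta)\Big(\frac2\delta\,\mathbb E|g_1|+\sqrt2\,\beta_q\int_0^\infty e^{-v^2/(2q)}dv\Big)\le h(\delta)\Big(\frac2\delta+\beta_q\sqrt{\pi q}\Big).\qquad∎$$

## 3. The main result

Let $\Gamma$ be subgaussian with constant $L$, and fix

$$R=2\sqrt{\log(6L)}\ \ge2,\qquad\delta=\frac1{2R}.$$

We first prove an estimate that requires no cotype assumption.

THEOREM 3.1: *There is an absolute constant $C_0\ge1$ such that for every $u\ge0$, with probability at least $1-4e^{-u^2}$, all $t\in T$ satisfy*

$$\frac{h(\delta)}{16L}-C_0L\big(\ell_*(T)+u\big)\le\|\Gamma t\|_E\le C_0L\big(\ell(E)+\ell_*(T)+u\big).$$

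The main point is that on a cap of radius 1, the function $\|\Gamma t\|_E$ lies above a constant plus a subgaussian linear form.

LEMMA 3.2: *For each $s\in S^{n-1}$ there is a centered random vector $Z_s$, a function of $\Gamma$, such that $\|Z_s\|_{\psi_2}\le CL$ and, for every realization of $\Gamma$,*

$$\|\Gamma t\|_E\ge\frac{h(\delta)}{16L}+\langle Z_s,t\rangle\qquad\text{whenever }t\in S^{n-1},\ |t-s|\le1.\tag{3.1}$$

*Proof.* Let $\varphi(x)=\langle x,s\rangle/L$ if this number lies in $[0,R]$, and $\varphi(x)=0$ otherwise. Define $\eta\in\{-1,0,1\}^k$ by

$$\eta_i=\varepsilon_i\,1_{\{\tau_i\le\delta(1+\varphi(\varepsilon_iX_i))\}} .$$

*Step 1: the rows given $\eta$.* The pairs $(X_i,\eta_i)$ are independent, so the rows remain independent given $\eta$. Since $\delta(1+R)\le1$,

$$\mathbb P(\eta_i=\pm1\mid X_i)=\frac\delta2\big(1+\varphi(\pm X_i)\big).$$

Hence $\mathbb P(\eta_i=0\mid X_i)$ is an even function of $X_i$, and it is at least $1-\delta-\delta R/2\ge1/2$.

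Let $\mu$ be the law of $X$. By Bayes' formula and the symmetry of $\mu$, the $\mu$-density of $X_i$ given $\eta_i=\pm1$ is $(1+\varphi(\pm x))/(1+\mathbb E\varphi(X))$. Given $\eta_i=0$, the density is even and at most 2. Therefore

$$\mathbb E(X_i\mid\eta)=\eta_ib,\qquad\text{where}\quad b=\frac{\mathbb E[\varphi(X)X]}{1+\mathbb E\varphi(X)}.\tag{3.2}$$

As $\mathbb E\varphi(X)^2\le1$, all three densities have $L_2(\mu)$ norm at most 2. By the Cauchy–Schwarz inequality, for every unit vector $t$,

$$\mathbb E\big(e^{\langle X_i,t\rangle^2/(2L^2)}\mid\eta\big)\le2\sqrt2<4 .$$

Taking square roots and using Jensen's inequality, we see that $X_i$ has conditional $\psi_2$ norm at most $2L$. Thus, given $\eta$, the vectors $X_i-\eta_ib$ are independent and centered, with $\psi_2$ norm at most $4L$.

*Step 2: the direction of $b$.* Put $\xi=\langle X,s\rangle$. For $z>R^2$ we have $z\le e^{z/2}\le e^{z-R^2/2}$. Taking $z=\xi^2/L^2$ gives

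$$\mathbb E\,\xi^21_{\{|\xi|>LR\}}\le2L^2e^{-R^2/2}=\tfrac1{18}.$$

If $t$ is as in (3.1), then $\mathbb E\,\xi\langle X,t\rangle=\langle s,t\rangle\ge1/2$. By symmetry and Cauchy–Schwarz,

$$2L\,\mathbb E\,\varphi(X)\langle X,t\rangle=\mathbb E\,\xi\langle X,t\rangle1_{\{|\xi|\le LR\}}\ge\frac12-\frac1{\sqrt{18}}\ge\frac14.\tag{3.3}$$

The denominator in (3.2) is at most 2, so $\langle b,t\rangle\ge1/(16L)$.

*Step 3: norming $\eta$.* For each value of $\eta$ fix $y=y(\eta)\in B_{E^*}$ with $\langle y,\eta\rangle=\|\eta\|_E$, and set

$$W=\sum_{i=1}^ky_i(X_i-\eta_ib).$$

Given $\eta$, the vector $y$ is constant and $|y|\le1$. By Step 1 and (2.1), $W$ is centered with $\|W\|_{\psi_2}\le CL$, conditionally on $\eta$ and hence unconditionally. For $t$ as in (3.1),

$$\|\Gamma t\|_E\ge\langle y,\Gamma t\rangle=\|\eta\|_E\langle b,t\rangle+\langle W,t\rangle\ge\frac{\|\eta\|_E}{16L}+\langle W,t\rangle.\tag{3.4}$$

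Now fix $\Gamma$ and average (3.4) over $(\varepsilon_i)$ and $(\tau_i)$. We have $\eta_i=\varepsilon_i$ whenever $\tau_i\le\delta$. Conditioning on all the $\tau_i$ and on the signs $\varepsilon_i$ with $\tau_i>\delta$, we obtain from (2.2) that $\mathbb E_{\varepsilon,\tau}\|\eta\|_E\ge h(\delta)$. So (3.1) holds with $Z_s=\mathbb E_{\varepsilon,\tau}W$. This vector is a conditional expectation of $W$, so it is centered and $\|Z_s\|_{\psi_2}\le CL$. ∎

*Proof of Theorem 3.1.* Let $S$ be a maximal subset of $T$ whose points are at mutual distance at least 1. It is finite, and every $t\in T$ is within distance 1 of some $s\in S$. By Lemma 3.2,

$$\inf_{t\in T}\|\Gamma t\|_E\ge\frac{h(\delta)}{16L}-\sup_{s\in S,\ t\in T}|\langle Z_s,t\rangle|.$$

For distinct $s,s'\in S$, separation gives $\|Z_s-Z_{s'}\|_{\psi_2}\le2CL\le2CL|s-s'|$. Since $\ell_*(S)\le\ell_*(T)$, Corollary 2.2 yields the lower bound.

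For the upper bound, note that $\|\Gamma t\|_E=\sup_{y\in B_{E^*}}\langle\Gamma^*y,t\rangle$. By (2.1), $\|\Gamma^*y\|_{\psi_2}\le CL|y|$ for all $y\in\mathbb R^k$. Apply Corollary 2.2 to the family $(\Gamma^*y)_{y\in B_{E^*}}$. ∎

*Proof of Theorem 1.2.* Since $\log6<2\le q\beta_q^2$, we have $\delta^{-1}=4\sqrt{\log(6L)}\le4K$. Lemma 2.3 then gives $h(\delta)\ge\ell(E)/(10K)$.

Put $c_0=1/(640C_0)$ and apply Theorem 3.1 with $u=c_0\ell(E)/(L^2K)$. If $c_3\le c_0$, then (1.3) gives $\ell_*(T)\le u$. Hence, with probability at least $1-4e^{-u^2}$,

$$\frac{\ell(E)}{320LK}\le\|\Gamma t\|_E\le3C_0L\,\ell(E)\qquad\text{for all }t\in T.$$

Finally, $u\ge(c_0/c_3)\ell_*(T)\ge(c_0/c_3)\sqrt{2/\pi}$, so a small $c_3$ makes $4e^{-u^2}$ as small as desired. ∎

*Proof of Corollary 1.3.* Take $c=c_3/2\le1/2$, $c'=c_1/2$ and $C=c_2$.

(i) Since $\ell_*(T)\ge\sqrt{2/\pi}$ and $\ell(E)\le\sqrt k$, condition (1.1) forces $L\le k$. Therefore

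$$K\le\beta_q\sqrt q+\sqrt{\log k}\le2\beta_q\sqrt q\sqrt{\log k},$$

and (1.3) holds. If $\log L\le q\beta_q^2$, then $K\le2\beta_q\sqrt q$ and (1.4) implies (1.2).

(ii) A Bernoulli matrix is subgaussian with constant 2. Replacing $L$ by $\min(L,2)$ weakens the hypothesis and strengthens the conclusion, so assume $L\le2$. Then $K\le2\beta_q\sqrt q$. Thus the hypothesis implies (1.3), and (1.4) implies (1.2). ∎

*Remark 3.3:* A comparison of the kind quoted in Theorem 2.1 is part of the statement being proved. Take $E=\ell_2^k$, with $k$ the least dimension for which (1.3) holds. Since $|\langle X_1,t\rangle|\le|\Gamma t|$, the upper bound in (1.4) gives $\sup_{t\in T}|\langle X,t\rangle|\le C(L)\,\ell_*(T)$ with probability at least $0.99$.

It remains to show that the term $\sqrt{\log L}$ in (1.4) is necessary. The quantity $L\sqrt{\log L}$ also arises, with sparse variables as extremal examples, in the Euclidean deviation bounds of [JLPY].

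*Example 3.4:* Let $n=1$, $T=\{1\}$ and $\|x\|_E=k^{-1/2}\sum_i|x_i|$, so that $\ell(E)=\sqrt{2k/\pi}$. By Minkowski's inequality, $E$ satisfies every cotype inequality that the real line does. We may therefore use any pair $(q,\beta_q)$ that is valid for some nonzero space, independently of $k$.

Given $L\ge2$, choose $p\in(0,1)$ with $L^2p\log(1+1/p)=1$. Let $X$ take the values $\pm p^{-1/2}$ with probability $p/2$ each, and vanish otherwise. Then $\mathbb EX^2=1$ and $\mathbb E\exp(X^2/L^2)=2$. Both (1.1) and (1.3) hold for all large $k$.

The inequality $\log(1+1/p)\ge1/(1+p)$ gives $L^2\le1+1/p$, and hence $p\le1/(2L^2\log L)$. By the law of large numbers, as $k\to\infty$,

$$\frac{\|\Gamma1\|_E}{\ell(E)}=\sqrt{\frac\pi2}\cdot\frac1k\sum_{i=1}^k|X_i|\longrightarrow\sqrt{\frac{\pi p}2}<\frac1{L\sqrt{\log L}}\qquad\text{almost surely.}$$

So, whatever the constant $c'$, (1.2) fails with probability tending to 1 once $c'\sqrt{\log L}\ge\beta_q\sqrt q$. For $\log L\ge q\beta_q^2$ the lower bound in (1.4) is optimal up to an absolute factor, while for $\log L\le q\beta_q^2$ it has the order stated in [MT]. The same example contradicts the linear dependence on $L$ in [MT, Theorem 2.7], which is where the discrepancy originates.

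## References

[DM] S. Dirksen and S. Mendelson, *Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing*, Journal of the European Mathematical Society **23** (2021), 2913–2947.

[G] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel Journal of Mathematics **50** (1985), 265–289.

[JLPY] H. Jeong, X. Li, Y. Plan and Ö. Yılmaz, *Sub-Gaussian matrices on sets: optimal tail dependence and applications*, arXiv:2001.10631.

[KM] B. Klartag and S. Mendelson, *Empirical processes and random projections*, Journal of Functional Analysis **225** (2005), 229–245.

[LMPV] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, *A simple tool for bounding the deviation of random matrices on geometric sets*, arXiv:1603.00897.

[MaPi] B. Maurey and G. Pisier, *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*, Studia Mathematica **58** (1976), 45–90.

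[M] S. Mendelson, *An isomorphic Dvoretzky–Milman theorem using general random ensembles*, arXiv:2010.14404.

[MT] S. Mendelson and N. Tomczak-Jaegermann, *A subgaussian embedding theorem*, Israel Journal of Mathematics **164** (2008), 349–364.

[PV] Y. Plan and R. Vershynin, *Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach*, IEEE Transactions on Information Theory **59** (2013), 482–494.

[S] G. Schechtman, *Two observations regarding embedding subsets of Euclidean spaces in normed spaces*, Advances in Mathematics **200** (2006), 125–135.

[Ta] M. Talagrand, *Regularity of Gaussian processes*, Acta Mathematica **159** (1987), 99–149.

[TR] C. Thrampoulidis and A. S. Rawat, *The generalized Lasso for sub-gaussian measurements with dithered quantization*, arXiv:1807.06976.

[V] R. Vershynin, *High-Dimensional Probability*, first edition, Cambridge University Press, Cambridge, 2018.

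[WS] T.-C. Wang and Y.-C. Sheu, *Matrix deviation inequality for $\ell_p$-norm*, arXiv:2012.14082.
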